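# APPROXIMATION SCHEMES FOR STOCHASTIC AND DISTRIBUTIONALLY ROBUST LINEAR FRACTIONAL PROGRAMS WITH INDEPENDENT LOW-RANK FACTORS AND BOUNDED DENOMINATOR SPREAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case bounds for global methods in stochastic linear fractional programming are exponential in the number of scenarios. We give polynomial time approximation schemes for a model with exponentially many scenarios. The data are a sum of independent, finitely supported factors. Each factor moves the denominator in at most $r$ directions, and at each decision the denominator varies across scenarios by a factor of at most $\kappa$. For nonnegative ratios and input length $L$, we minimize the expected ratio over a polytope within a factor $1+\epsilon$ in deterministic time $(L\kappa/\epsilon)^{O(r\kappa/\epsilon)}$. Under the Gap Exponential Time Hypothesis, the order $\kappa/\epsilon$ of the exponent is optimal, already for $r=1$. In the same time we compute one list of decisions that contains a near-optimal solution for every divergence ambiguity set of every radius, with error at most $\epsilon$ times the range of the ratio. We also obtain additive schemes for Wasserstein sets with separable costs and bounded factor supports, and for the expected ratio with symmetric rank-one factors and unrestricted $\kappa$.

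**Key words.** Linear fractional programming, distributionally robust optimization, approximation scheme, size biasing, stochastic dominance

**AMS subject classifications.** 90C32, 90C15, 90C26, 68W25

## 1. Introduction

This paper concerns the problem

$$
\vartheta^*:=\min_{x\in\mathcal X}\ \sup_{\mathbb Q\in\mathcal U}\ \mathbb E_{\mathbb Q}\,R(x,\xi),\qquad R(x,\xi):=\frac{N(x,\xi)}{D(x,\xi)}:=\frac{c^Tx+\alpha}{d^Tx+\beta}. \tag{1.1}
$$

Here $\xi=(c,\alpha,d,\beta)$ is random, and $\mathcal U$ is a set of distributions on the scenarios of a nominal distribution $\mathbb P$. We assume the following.

- **(A1)** The feasible set $\mathcal X=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\}$ is nonempty and bounded.
- **(A2)** $N\ge0$ on $\mathcal X$ in every scenario.
- **(A3)** $D>0$ on $\mathcal X$ in every scenario.
- **(A4)** Under $\mathbb P$ we have $\xi=\zeta_1+\dots+\zeta_m$, where the *factors* $\zeta_i$ are independent and have finite supports $\Omega_i$. For each $i$, the parts $(d,\beta)$ of the points of $\Omega_i$ lie in an affine space of dimension at most $r$, where $r\ge1$.
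- **(A5)** An integer $\kappa$ is given such that $\max_\xi D(x,\xi)\le\kappa\min_\xi D(x,\xi)$ for each $x\in\mathcal X$.

A scenario is an element of $\Omega=\prod_i\Omega_i$. The rational input lists the values and probabilities of each factor and has total length $L$. The number of scenarios $K=|\Omega|$ can therefore be exponential in $L$. We write $N(x),D(x),R(x)$ for the random variables under $\mathbb P$, and take $1/\epsilon\ge2$ to be an integer. For additive guarantees, the input includes bounds $\gamma^-\le R\le\gamma^+$ valid for all decisions and scenarios, and we put $\Gamma=\gamma^+-\gamma^->0$.

Assumptions (A1)–(A3) are those of Kim and Mehrotra [17]. Assumption (A4) includes the following models.

- **Independent columns.** The pairs $(c_j,d_j)$ and $(\alpha,\beta)$ are independent, with arbitrary dependence inside each pair. Here $r=1$.
- **Affine perturbations.** We have $\xi=\xi^0+\sum_i s_i\xi^i$ with independent scalars $s_i$, as is usual in robust and chance constrained optimization [4, 25]. Again $r=1$, although every factor may affect every coefficient.
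- **A list of scenarios.** The finite support distribution of [17] is the case $m=1$, with $r\le K$.

### 1.1. Contributions

Kim and Mehrotra solve finite support problems using $O(\epsilon^{-K/2})$ second order cone programs [17, Theorem 5.2]. With $m$ two-valued factors, this bound is doubly exponential in $m$. We show that under (A1)–(A5), with $r$, $\kappa$ and $\epsilon$ fixed, polynomial time suffices. All our algorithms are deterministic.

1. **Stochastic programs.** For $\mathcal U=\{\mathbb P\}$, we obtain relative error $\epsilon$ in time $(L\kappa/\epsilon)^{O(r\kappa/\epsilon)}$ (Theorem 4.1). If $r=1$ and the denominator factors are symmetric, additive error $\epsilon\Gamma$ takes time $(L/\epsilon)^{O(1/\epsilon)}$ without (A5) (Theorem 4.2).

2. **Optimality.** For $r=1$, the exponent must have order $\kappa/\epsilon$ under the Gap Exponential Time Hypothesis (Gap-ETH). Unless P = NP, neither the bound on $r$ nor the bound on $\kappa$ can be dropped from Theorem 4.1 (Theorem 5.1).

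3. **All divergence sets at once.** In the time of Theorem 4.1 we compute a list that approximates every feasible decision within $\epsilon\Gamma$ in the increasing convex order (Theorem 6.1). The list is computed before the ambiguity set is chosen. It contains an $\epsilon\Gamma$-optimal decision for every divergence and every radius, even when the worst-case distribution concentrates on events of exponentially small probability.

4. **Wasserstein sets.** For transport costs that add over the factors, and factors with a bounded number of values, we obtain error $\epsilon\Gamma$ with exponent $O(\kappa^2/\epsilon^2)$ (Theorem 6.5).

The main step is to reweight each scenario by its denominator. After this change of measure, and a normalization as in the Charnes–Cooper transformation [7], expected convex losses of the ratio are convex in the decision. We prove that, once the few factors with a large effect on the denominator are fixed, the reweighting changes the ratio by a factor of only $1\pm\epsilon$ in the increasing convex order.

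### 1.2. Organization of this Paper

Section 2 reviews earlier work. Section 3 constructs the convex approximations, and Section 4 applies them to stochastic programs. Section 5 proves the lower bounds. Section 6 treats ambiguity sets, and Section 7 concludes.

## 2. Literature Review

### 2.1. Linear Fractional Programming

A single ratio reduces to a linear program [7], whereas sums of ratios are NP-hard [12, 21]. Fully polynomial approximation schemes are known for a fixed number of ratios [10, 23]. As in [17], that number appears in the exponent of the running time.

For many scenarios, the methods of [5, 28] reduce or sample the scenario set and then solve mixed-integer approximations. Robust fractional programming [14] optimizes the worst scenario. Distributionally robust reward–risk models [19] optimize a ratio of two functionals rather than an expected ratio. We know of no earlier polynomial time approximation scheme for (1.1) under (A1)–(A5).

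### 2.2. Optimization with Independent Data

Separating a few influential variables from many small ones is an established technique [29]. It gives approximation schemes for distributed storage [8] and stochastic knapsack [9]. See [18] for another approach to expected utilities of independent sums. These works concern one random linear form over structured feasible sets.

The behavior of an independent sum under size biasing is classical [2], and Midzuno [22] used the same reweighting to remove the bias of ratio estimators. Our addition is the two-sided comparison in Proposition 3.1 and its use for convexification.

The list in Section 6 is in the spirit of approximate Pareto sets [27]. Its computation uses approximate counting by dynamic programming [13, 16] and the ellipsoid method with approximate separation [6, 15]. The Wasserstein analysis uses a quantitative form of the law of large numbers for random sets [3].

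## 3. Convex Approximations

### 3.1. Reformulation by Size Biasing

If $u$ is convex, its perspective $Du(N/D)$ is jointly convex in $(N,D)$. The next proposition compares the expectation of this function with that of $u(N/D)$. It places no bound on the numerator.

**Proposition 3.1.** *Let $(N_i,D_i)$ be finitely many independent, finitely supported pairs with $N_i\ge0$ and $0\le D_i\le\sigma$. Let $N_0\ge0$ and $D_0>0$ be constants, and put*

$$N=N_0+\sum_iN_i,\qquad D=D_0+\sum_iD_i,\qquad R=N/D,\qquad \eta=2\sigma/D_0 .$$

*If $\eta\le1$, then every convex nondecreasing $u:[0,\infty)\to\mathbb R$ satisfies*

$$
\mathbb E\,u\big((1-\eta)R\big)\ \le\ \frac{\mathbb E[D\,u(R)]}{\mathbb E D}\ \le\ \mathbb E\,u\big((1+\eta)R\big). \tag{3.1}
$$

*Proof.* Put $\mu_i=\mathbb ED_i$ and $R_i=(N-N_i)/(D-D_i+\sigma)$. The variable $R_i$ is independent of $(N_i,D_i)$. Its denominator lies in $[D,D+\sigma]$, so

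$$
0\le R-R_i\le\frac{\sigma R+N_i}{D}. \tag{3.2}
$$

For the left inequality, monotonicity and independence give $\mathbb E[D_iu(R)]\ge\mu_i\mathbb E u(R_i)$. The weights $D_0/\mathbb ED$ and $\mu_i/\mathbb ED$ sum to one. By Jensen's inequality,

$$
\frac{\mathbb E[Du(R)]}{\mathbb ED}\ge\mathbb E\Big[\frac{D_0}{\mathbb ED}u(R)+\sum_i\frac{\mu_i}{\mathbb ED}u(R_i)\Big]\ge\mathbb E\,u\Big(R-\sum_i\frac{\mu_i}{\mathbb ED}(R-R_i)\Big).
$$

By (3.2), the last sum is at most $\sigma R/D+\sigma R/\mathbb ED\le\eta R$.

For the right inequality, let $u'$ be the right derivative. Independence gives $\mathbb E[(D_i-\mu_i)u(R_i)]=0$. Hence

$$
\begin{aligned}
\mathbb E[Du(R)]-\mathbb ED\cdot\mathbb Eu(R)&=\sum_i\mathbb E\big[(D_i-\mu_i)(u(R)-u(R_i))\big]\\
&\le\mathbb E\Big[u'(R)\sum_iD_i\frac{\sigma R+N_i}{D}\Big]\le2\sigma\,\mathbb E[Ru'(R)].
\end{aligned}
$$

Divide by $\mathbb ED\ge D_0$ and use $u(R)+\eta Ru'(R)\le u((1+\eta)R)$. ∎

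### 3.2. Piecewise Convex Approximations

Define

$$
D^-(x)=\sum_i\min_{a\in\Omega_i}D(x,a),\qquad o_i(x)=\max_{a\in\Omega_i}D(x,a)-\min_{a\in\Omega_i}D(x,a).
$$

Thus $D^-(x)$ is the smallest denominator at $x$. The function $D^-$ is concave, each $o_i$ is convex, and (A5) gives

$$
\sum_io_i(x)\le\kappa D^-(x). \tag{3.3}
$$

Each denominator attains its extreme values at vertices of $\mathcal X$. We can therefore compute a number $z_0=2^{-\mathrm{poly}(L)}$ such that all denominators lie in $[z_0,1/z_0]$.

For each $i$, the affine functions $D(\cdot,a)-\mathbb ED(\cdot,\zeta_i)$, $a\in\Omega_i$, span a space of dimension at most $r$. By enumeration, choose among them a basis whose coefficient vectors span the largest volume. By Cramer's rule, each of the other functions has coefficients in $[-1,1]$ in this basis.

For $H\subseteq[m]$, the *coordinates of $H$* are the function $\mathbb ED(\cdot)$ and the basis functions of the factors in $H$. Write $\zeta_H=(\zeta_i)_{i\in H}$ and $\Omega_H=\prod_{i\in H}\Omega_i$. For each $h\in\Omega_H$, the conditional mean

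$$
D_H(x,h):=\mathbb E[D(x)\mid\zeta_H=h]
$$

is a combination of these at most $r|H|+1$ coordinates, with coefficients in $[-1,1]$.

Let $1/\delta$ be a positive integer, and put $k=8\kappa/\delta$. A *cell* is specified by three choices:

- a power of two $z\in[z_0,1/z_0]$, which determines $\sigma=\delta z/4$;
- a set $H$ with $|H|\le k$;
- for each coordinate $g$ of $H$, one interval $I_g$ from the subdivision of $[-2\kappa z,2\kappa z]$ into $2k(kr+1)$ closed intervals of length $\sigma/(kr+1)$.

The cell is the polytope

$$
C=\{x\in\mathcal X\mid D^-(x)\ge z,\ \ o_i(x)\le\sigma\ \ (i\notin H),\ \ g(x)\in I_g\ \text{ for all }g\}. \tag{3.4}
$$

It has a compact linear description with one auxiliary variable per factor. We discard the empty cells and compute a point $x_C$ in each remaining one. Define

$$
\Phi_C(x;u):=\mathbb E\left[\frac{D(x)\,u(R(x))}{D_H(x_C,\zeta_H)}\right]. \tag{3.5}
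$$

**Theorem 3.2.** *Assume (A1)–(A5). The cells cover $\mathcal X$ and can be listed in time $(L\kappa/\delta)^{O(r\kappa/\delta)}$. Let $u$ be convex and nondecreasing with $u(0)=0$. Then $\Phi_C(\cdot\,;u)$ is convex on each cell $C$, and*

$$
\mathbb E\,u\big((1-\delta)R(x)\big)\le\Phi_C(x;u)\le\mathbb E\,u\big((1+\delta)R(x)\big),\qquad x\in C. \tag{3.6}
$$

*Proof.* Given $x\in\mathcal X$, choose $z$ with $z\le D^-(x)<2z$, and let $H=\{i\mid o_i(x)>\sigma\}$. By (3.3), $|H|\le2\kappa z/\sigma=k$. Every coordinate has absolute value at most $2\kappa z$ at $x$, so $x$ lies in a cell. There are at most $\mathrm{poly}(L)(m+1)^k(2k(kr+1))^{kr+1}$ cells, which gives the time bound.

Convexity holds because (3.5) is a nonnegative combination of perspectives composed with affine maps.

Now fix $x\in C$ and condition on $\zeta_H=h$. For $i\notin H$, put

$$N_i=N(x,\zeta_i)-\min_aN(x,a),\qquad D_i=D(x,\zeta_i)-\min_aD(x,a).$$

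The remaining constant $N_0$ is the numerator of some scenario, so $N_0\ge0$. Likewise $D_0\ge D^-(x)\ge z$. Proposition 3.1 therefore applies with $\eta\le\delta/2$.

The interval constraints give $|D_H(x,h)-D_H(x_C,h)|\le\sigma$. Hence $D_H(x,h)/D_H(x_C,h)$ lies in $[1-\delta/4,1+\delta/4]$. Averaging (3.1) over $h$ yields

$$
(1-\tfrac\delta4)\,\mathbb Eu\big((1-\tfrac\delta2)R(x)\big)\le\Phi_C(x;u)\le(1+\tfrac\delta4)\,\mathbb Eu\big((1+\tfrac\delta2)R(x)\big).
$$

Since $u(0)=0$, we have $tu(y)\ge u(ty)$ for $0\le t\le1$ and $tu(y)\le u(ty)$ for $t\ge1$. This proves (3.6). ∎

## 4. Approximation Schemes for Stochastic Programs

Let $\mathcal U=\{\mathbb P\}$ and $F(x)=\mathbb ER(x)$.

### 4.1. Main Algorithm

For $u(y)=y$, formula (3.5) becomes the affine function

$$
\Phi_C(x)=\sum_{h\in\Omega_H}\mathbb P(\zeta_H=h)\,\frac{\mathbb E[N(x)\mid\zeta_H=h]}{D_H(x_C,h)}. \tag{4.1}
$$

The sum has at most $L^k$ terms, and each is computed from $h$ and the means of the factors.

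> **Algorithm 4.1**
>
> 1. List the cells for $\delta=\epsilon/3$.
> 2. For each cell $C$, solve the linear program $\min_{x\in C}\Phi_C(x)$.
> 3. Return a solution $\hat x$ of the program with the smallest value.

**Theorem 4.1.** *Under (A1)–(A5), Algorithm 4.1 runs in time $(L\kappa/\epsilon)^{O(r\kappa/\epsilon)}$ and returns $\hat x\in\mathcal X$ with $F(\hat x)\le(1+\epsilon)\vartheta^*$.*

*Proof.* Some cell contains an optimal solution. By (3.6), the smallest value found lies between $(1-\delta)F(\hat x)$ and $(1+\delta)\vartheta^*$. Moreover, $(1+\delta)/(1-\delta)\le1+\epsilon$. The time bound follows from Theorem 3.2 and (4.1). ∎

Since (3.6) is two-sided, the same method maximizes $F$ within a factor $1-\epsilon$.

### 4.2. Symmetric Factors

For symmetric perturbations, an additive guarantee needs no bound on the spread.

**Theorem 4.2.** *Assume (A1)–(A4) with $r=1$. Suppose that the part $(d,\beta)$ of each factor is distributed symmetrically about its mean. Then a point $\hat x\in\mathcal X$ with $F(\hat x)\le\vartheta^*+\epsilon\Gamma$ can be found in time $(L/\epsilon)^{O(1/\epsilon)}$.*

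*Proof.* The substitution

$$
N\leftarrow(N-\gamma^-D)/\Gamma \tag{4.2}
$$

preserves the assumptions and gives $0\le R\le1$. Write $D(x,\zeta_i)=\mathbb ED(x,\zeta_i)+s_ig_i(x)$, where $g_i$ is affine and $s_i$ is symmetric with $\max|s_i|=1$. If the denominator part of the factor is constant, take $g_i=0$. Let $k=38/\epsilon$.

Given $x$, consider the indices with $|g_i(x)|\ge z_0/k$. Let $H$ consist of the $k$ of them with largest $|g_i(x)|$, or of all of them if there are fewer. Let $\tau_i$ be the sign of $g_i(x)$. Then

$$
D_H(x,\zeta_H)=g_0(x)+\sum_{i\in H}(1+\tau_is_i)\,\tau_ig_i(x),\qquad g_0:=\mathbb ED-\sum_{i\in H}\tau_ig_i, \tag{4.3}
$$

and $g_0(x)\ge D^-(x)\ge z_0$.

Form a cell by fixing $H$ and the signs, and by confining $g_0$ and each $\tau_ig_i$, $i\in H$, between consecutive points of the grid $(z_0/k)(1+1/k)^l$, $l\ge0$. If $|H|=k$, let $\sigma'$ be the smallest left endpoint chosen for $i\in H$. Otherwise let $\sigma'=z_0/k$. Add the constraints $|g_i|\le2\sigma'$ for $i\notin H$. These $(Lk)^{O(k)}$ polytopes cover $\mathcal X$.

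Fix a point $x$ of such a cell. Conditionally on $\zeta_H$, we are in the setting of Proposition 3.1 with $\sigma=4\sigma'$ and $D_0\ge z_0+\sigma'B$, where $B=|\{i\in H\mid\tau_is_i\ge0\}|$. Both $\mathbb E[R(x)\mid\zeta_H]$ and $\mathbb E[N(x)\mid\zeta_H]/D_H(x,\zeta_H)$ lie in $[0,1]$. They therefore differ by at most $\min\{1,8\sigma'/D_0\}$.

If $|H|<k$, this is at most $8/k$. If $|H|=k$, it is at most $9/(1+B)$. In that case $B$ stochastically dominates a binomial variable with parameters $k$ and $1/2$, so the expected difference is at most $18/k$.

By (4.3), replacing $D_H(x,\cdot)$ by $D_H(x_C,\cdot)$ adds an error of at most $1/k$. Thus (4.1) approximates $F$ within $19/k$ on each cell. Minimizing it over all cells gives error at most $38/k=\epsilon$. ∎

## 5. Lower Bounds

Consider 3-CNF formulas with $v$ variables, each occurring at most $b_0$ times. The *gap problem* is to distinguish satisfiable formulas from those in which every assignment violates at least $\theta v$ clauses. It is NP-hard for suitable constants $b_0$ and $\theta>0$ [1, 26]. Gap-ETH [11, 20], in its bounded-occurrence form, asserts that for suitable constants $b_0,\theta,c_0>0$ it cannot be solved in time $O(2^{c_0v})$.

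**Theorem 5.1.** *Consider finding $\hat x\in\mathcal X$ with $F(\hat x)\le\vartheta^*+\epsilon$ for instances that satisfy (A1)–(A5) and $0\le R\le1$.*

*(a) Under Gap-ETH there is $c>0$ such that, for every fixed integer $\kappa\ge2$ and fixed $\epsilon\le c$, no algorithm does this in time $O(L^{c\kappa/\epsilon})$. This holds for independent columns, which are symmetric when $\kappa=2$.*

*(b) Unless P = NP, it cannot be done in time polynomial in $L$ and $1/\epsilon$, even for $r=1$ and $\kappa=2$.*

*(c) Unless P = NP, for some fixed $\epsilon>0$ it cannot be done in polynomial time when $r=1$ and $\kappa$ is unrestricted, or when $\kappa=2$ and $r$ is unrestricted.*

Since $\vartheta^*\le1$, these bounds also hold for relative error.

*Proof.* Let $T\ge1$ be an integer and $k=(\kappa-1)T$. After halving $\theta$, we may pad with unused variables so that $k$ divides $v$. Split the variables into $k$ equal blocks.

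For each block $i$ and each assignment $a$ of that block, introduce $x_{ia}\ge0$, and require $\sum_ax_{ia}=1$. The value of a literal is the total weight of the assignments of its block that satisfy it. For each clause, require the values of its literals to sum to at least one. This defines $\mathcal X$. If it is empty, the formula is unsatisfiable. Put

$$\nu(x)=\frac1k\sum_i\Big(1-\sum_ax_{ia}^2\Big).$$

*Rounding.* Given $x\in\mathcal X$, choose a heaviest assignment in each block. The remaining weight in block $i$ is at most $1-\sum_ax_{ia}^2$. This bounds the value of every literal of that block which the choice makes false. Summing the constraints of the violated clauses shows that there are at most $b_0v\,\nu(x)$ of them. Hence, for a negative instance,

$$
\nu(x)\ge\theta/b_0\qquad\text{for all }x\in\mathcal X. \tag{5.1}
$$

*The objective.* Let $B_{ia}$ be independent Bernoulli variables with mean $p=1/(2(\kappa-1))$. Put

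$$S=\frac1T\sum_{i,a}B_{ia}x_{ia},\qquad R=\frac{S}{1+S}.$$

The columns are independent, and $1\le1+S\le\kappa$. With $\Lambda(s)=\ln(1-p+pe^{-s})$,

$$
F(x)=1-\int_0^\infty\exp\Big(-t+\sum_{i,a}\Lambda(tx_{ia}/T)\Big)\,dt .
$$

All integral points have the same value $F_0$, for which the inner sum equals $k\Lambda(t/T)$. Since $\Lambda$ is convex and $\Lambda(0)=0$, the inner sum never exceeds this quantity.

On $[0,1]$ we have $\Lambda''\ge p/(2e)\ge p/6$. Applying the same convexity argument to $\Lambda(s)-ps^2/12$, and using $kp=T/2$, gives

$$
\sum_{i,a}\Lambda(tx_{ia}/T)\le k\Lambda(t/T)-\frac{t^2\nu(x)}{24T},\qquad0\le t\le1 .
$$

Jensen's inequality gives $k\Lambda(t/T)\ge-t/2$. Also $1-e^{-y}\ge y/2$ on $[0,1]$. Therefore

$$
F(x)-F_0\ge e^{-3/2}\int_0^1\frac{t^2\nu(x)}{48T}\,dt\ge\frac{\nu(x)}{650T}. \tag{5.2}
$$

If the formula is satisfiable, then $\vartheta^*=F_0$, so $\nu(\hat x)\le650T\epsilon$. By (5.1), computing $\nu(\hat x)$ solves the gap problem whenever $650T\epsilon<\theta/b_0$.

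*Parameters.* For (a), take $T=\lfloor\theta/(700b_0\epsilon)\rfloor$. Then $k=\Omega(\kappa/\epsilon)$ and $L\le\mathrm{poly}(v)\,2^{2v/k}$. Building the instance and running the supposed algorithm takes time $\mathrm{poly}(v)\,2^{O(cv)}$, where the constant in $O(cv)$ depends only on $\theta$ and $b_0$. For small $c$, this contradicts Gap-ETH.

For (b), take $\kappa=2$ and $T=v$. For the first case of (c), take $\kappa=v+1$ and $T=1$. In both cases each block has one variable, so the reduction is polynomial.

For the second case of (c), keep these blocks and use a single factor with $2v$ equally likely values, giving the ratios $x_{ia}/(1+x_{ia})$. Here $\kappa=2$. On $[0,1]$ we have $y/(1+y)\ge y/2+y(1-y)/4$. Thus $F(x)\ge1/4+\nu(x)/8$, with equality at integral points. This replaces (5.2). ∎

## 6. Distributionally Robust Linear Fractional Programming

### 6.1. Divergence-based Ambiguity Sets

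For finitely supported random variables, write $Y\preceq Y'$ if $\mathbb E(Y-\gamma)_+\le\mathbb E(Y'-\gamma)_+$ for all real $\gamma$. This is the increasing convex order.

**Theorem 6.1.** *Under (A1)–(A5), one can compute in time $(L\kappa/\epsilon)^{O(r\kappa/\epsilon)}$ a list of pairs $(\hat x,Y)$. In each pair, $\hat x\in\mathcal X$ and $Y$ is an explicitly given random variable with at most $7/\epsilon+1$ values. The list has two properties:*

*(a) every pair satisfies $R(\hat x)\preceq Y+\epsilon\Gamma$;*

*(b) for every $x\in\mathcal X$, some pair satisfies $Y\preceq R(x)$.*

The proof imposes constraints on the functions (3.5), whose values can be exponentially small. The following proposition separates these constraints with relative accuracy.

**Proposition 6.2.** *Let $S=S_1+\dots+S_m$ be a sum of independent random affine functions with explicitly given finite rational distributions. Given rational $x$ and $\delta\in(0,1]$, one can compute an affine function of the form $\ell=\mathbb E[\mathbf 1_AS]$, for some event $A$, such that*

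$$(1+\delta)\,\ell(x)\ge\mathbb E\,S(x)_+ .$$

*The time is polynomial in the input length and $1/\delta$.*

*Proof.* See Appendix A. ∎

Every such function satisfies $\ell\le\mathbb ES_+$ everywhere. Its encoding length is polynomial in that of the distributions, whatever $x$ is.

*Proof of Theorem 6.1.* By (4.2), assume $0\le R\le1$ and $\Gamma=1$. Put $J=7/\epsilon$, $\delta=1/J$ and $\gamma_j=j\delta$ for $0\le j\le J$. Let $p_{\min}\ge2^{-O(L)}$ be the smallest probability of a scenario.

Let $\mathcal Y$ be the following family of distributions on $\{\gamma_0,\dots,\gamma_J\}$. The probability of each positive grid point is either zero or a power of $1/(1+\delta)$ that is at least $p_{\min}/2$. Then $|\mathcal Y|\le(LJ)^{O(J)}$.

For a cell $C$ of Theorem 3.2 and $Y\in\mathcal Y$, define

$$
\pi_j(x)=\mathbb E\left[\frac{(N(x)-\gamma_jD(x))_+}{D_H(x_C,\zeta_H)}\right],\qquad t_j=\mathbb E(Y+3\delta-\gamma_j)_+,
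$$

$$
P(C,Y)=\{x\in C\mid\pi_j(x)\le t_j,\ \ 0\le j\le J\}.
$$

The function $\pi_j$ is (3.5) for $u(y)=(y-\gamma_j)_+$.

*Step 1: Computation.* We either certify that $P(C,Y)$ is empty or find a point with

$$
\hat x\in C,\qquad\pi_j(\hat x)\le(1+\delta)t_j\quad(0\le j\le J). \tag{6.1}
$$

The set $P(C,Y)$ is a polytope. Its inequalities are those of $C$ and those obtained by replacing positive parts with restrictions to events. Each has encoding length $(L\kappa/\epsilon)^{O(\kappa/\epsilon)}$. Given a separation oracle, the ellipsoid method finds a point of such a polytope or proves it empty, in time polynomial in this length and the dimension [15, Theorem 6.4.1].

At a query point $x$, first separate from $C$. If $x\in C$, apply Proposition 6.2 to $N-\gamma_jD$, conditionally on each value of $\zeta_H$. Summing with the weights in $\pi_j$ gives an affine function $\ell_j\le\pi_j$ with $(1+\delta)\ell_j(x)\ge\pi_j(x)$.

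If $\ell_j(x)>t_j$ for some $j$, return the valid cut $\ell_j\le t_j$. Otherwise $x$ satisfies (6.1), and we stop. A run that is never stopped has received only correct separation answers, so its conclusion is correct.

We do this for all $C$ and $Y$, and list $(\hat x,Y)$ whenever a point is found. The total time is as claimed.

*Step 2: Property (a).* By (3.6), (6.1) and $Y+3\delta\le2$,

$$
\mathbb E(R(\hat x)-\delta-\gamma_j)_+\le\pi_j(\hat x)\le(1+\delta)t_j\le\mathbb E(Y+5\delta-\gamma_j)_+ . \tag{6.2}
$$

For $\delta\le\gamma\le1$, choose $j$ with $\gamma-2\delta<\gamma_j\le\gamma-\delta$. Then (6.2) gives

$$\mathbb E(R(\hat x)-\gamma)_+\le\mathbb E(Y+7\delta-\gamma)_+ .$$

For $\gamma>1$, the left side is zero. For $\gamma<\delta$, the case $j=0$ of (6.2) bounds it by $\mathbb EY+6\delta-\gamma$. Hence $R(\hat x)\preceq Y+\epsilon$.

*Step 3: Property (b).* Let $x\in C$, and let $Y'$ be $R(x)$ rounded down to the grid. Round the nonzero probability of each positive value of $Y'$ down to a power of $1/(1+\delta)$, and move the lost mass to zero. The result $Y$ belongs to $\mathcal Y$. It is stochastically smaller than $R(x)$, so $Y\preceq R(x)$.

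For $\gamma\ge0$,

$$
\mathbb E(Y'-\gamma)_+\le(1+\delta)\,\mathbb E(Y-\gamma)_+\le\mathbb E(Y+\delta-\gamma)_+ .
$$

The inequality between the outer terms extends from $\gamma=0$ to $\gamma<0$, because both variables are nonnegative. Thus $R(x)\preceq Y+2\delta$. By (3.6),

$$\pi_j(x)\le\mathbb E(R(x)+\delta-\gamma_j)_+\le t_j .$$

So $P(C,Y)$ is nonempty, and a pair with this $Y$ is listed. ∎

Now let $\phi:[0,\infty)\to[0,\infty]$ be convex with $\phi(1)=0$, and let $\Delta\ge0$. The divergence ball is $\mathcal U=\{\mathbb Q\mid\mathbb E\,\phi(d\mathbb Q/d\mathbb P)\le\Delta\}$. Its worst-case expectation is

$$
\rho(Y)=\sup\{\mathbb E[GY]\mid G\ge0,\ \mathbb EG=1,\ \mathbb E\phi(G)\le\Delta\}. \tag{6.3}
$$

This covers the total variation, Kullback–Leibler, $\chi^2$ and Hellinger sets of [17], as well as conditional value-at-risk.

**Corollary 6.3.** *Assume (A1)–(A5). For every $\phi$ and $\Delta$, a listed pair with the smallest $\rho(Y)$ satisfies*

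$$
\rho(Y)\le\vartheta^*\le\rho(R(\hat x))\le\rho(Y)+\epsilon\Gamma .
$$

*Proof.* We have $\rho(Y+t)=\rho(Y)+t$ for constants $t$. By Theorem 6.1, it remains to show that $Y\preceq Y'$ implies $\rho(Y)\le\rho(Y')$.

By Jensen's inequality, $G$ in (6.3) may be taken to be a function of $Y$. Thus $\rho$ depends only on the distribution. By Strassen's theorem [24], $Y\preceq Y'$ gives a coupling with $Y\le\mathbb E[Y'\mid Y]$. The density $G'=\mathbb E[G\mid Y']$ is feasible, again by Jensen's inequality, and

$$\mathbb E[G'Y']=\mathbb E[GY']\ge\mathbb E[GY].\qquad∎$$

Evaluating $\rho(Y)$ is a convex program in at most $7/\epsilon+1$ variables. For fixed $r$ and $\kappa$, we obtain an additive polynomial time approximation scheme whenever this program can be solved to accuracy $\epsilon\Gamma$ in polynomial time, as it can for the sets just named.

### 6.2. Wasserstein Ambiguity Sets

Let the transport cost be $t(\omega,\omega')=\sum_it_i(\omega_i,\omega_i')$, where the $t_i$ are rational and nonnegative and $t_i(a,a)=0$. For independent columns, this includes the $\ell_1$ cost used in the experiments of [17]. Let $\mathcal U$ consist of the distributions on $\Omega$ reachable from $\mathbb P$ at expected cost at most $\Delta>0$.

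Normalize by (4.2), so that $0\le R\le1$. By linear programming duality, the objective of (1.1) equals

$$
W(x)=\min_{\lambda\ge0}V_\lambda(x),\qquad V_\lambda(x)=\lambda\Delta+\mathbb E\max_{\omega'\in\Omega}\big[R(x,\omega')-\lambda t(\zeta,\omega')\big], \tag{6.4}
$$

where $\zeta=(\zeta_1,\dots,\zeta_m)$. A minimizer satisfies $\lambda\Delta\le1$.

Put $M=D-N\ge0$. Let $e_i(x)$ be the sum of the ranges of $N(x,\cdot)$ and $M(x,\cdot)$ over $\Omega_i$, divided by $D^-(x)$. In every scenario, both $N$ and $M$ lie in $[0,\kappa D^-(x)]$. Hence $\sum_ie_i(x)\le2\kappa$. For an integer $k\ge4\kappa$, the polytopes

$$\mathcal X_H=\{x\in\mathcal X\mid e_i(x)\le2\kappa/k\ \ (i\notin H)\},\qquad|H|\le k,$$

therefore cover $\mathcal X$.

Let $q=(q_i)_{i\notin H}$ range over tuples of Markov kernels on the sets $\Omega_i$. Apply these kernels independently to the factors outside $H$, and let $t(q)$ be the expected cost. Let $\bar N(x,h,q)$ and $\bar D(x,h,q)$ be the resulting expected numerator and denominator when the factors in $H$ are set to $h$. Both are affine in $x$ and in $q$ separately. Define

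$$
g_x(h)=\max_q\Big[\frac{\bar N(x,h,q)}{\bar D(x,h,q)}-\lambda t(q)\Big]\in[0,1].
$$

For a function $f$ on $\Omega_H$, define

$$
V_{H,\lambda}(f)=\lambda\Delta+\mathbb E\max_{h\in\Omega_H}\Big[f(h)-\lambda\sum_{i\in H}t_i(\zeta_i,h_i)\Big].
$$

**Proposition 6.4.** *There is an absolute constant $C_0$ such that $|V_\lambda(x)-V_{H,\lambda}(g_x)|\le C_0\kappa/\sqrt k$ for all $x\in\mathcal X_H$ and $\lambda\ge0$.*

*Proof.* For each value of $\zeta_H$, choose maximizing $h$ and $q$, and use them to generate $\omega'$. The transported factors outside $H$ are conditionally independent. Proposition 3.1, with $u(y)=y$ and $\eta\le4\kappa/k$, gives

$$V_\lambda(x)\ge V_{H,\lambda}(g_x)-4\kappa/k .$$

For the converse, consider $N/(N+M)$ on the convex region $N,M\ge0$, $N+M\ge D^-(x)$. Both partial derivatives have absolute value at most $1/D^-(x)$. Changing factor $i$ therefore changes $R$ by at most $e_i=e_i(x)$. It follows that a maximizer in (6.4) uses only moves $a\to a'$ with $\lambda t_i(a,a')\le e_i$.

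For each such move, form the point

$$
\left(\frac{N(x,a')-\min_{\Omega_i}N(x,\cdot)}{D^-(x)},\ \ \frac{M(x,a')-\min_{\Omega_i}M(x,\cdot)}{D^-(x)},\ \ \lambda t_i(a,a')\right)\in[0,e_i]^3 .
$$

Let $Z_i(a)$ be the convex hull of these points, and take the Minkowski sums

$$
Z=\sum_{i\notin H}Z_i(\zeta_i),\qquad\bar Z=\sum_{i\notin H}\sum_{a\in\Omega_i}\mathbb P(\zeta_i=a)\,Z_i(a).
$$

A maximizer in (6.4) gives a point of $Z$, and every point of $\bar Z$ comes from some $q$. By the derivative bounds,

$$V_\lambda(x)\le V_{H,\lambda}(g_x)+\sqrt3\,\mathbb E\,\mathrm{dist}(Z,\bar Z),$$

where dist is the Hausdorff distance.

This distance is the supremum over the unit ball of the absolute difference of the support functions. The difference is a sum of independent centered functions, of which the $i$th is $2\sqrt3e_i$-Lipschitz and vanishes at zero. By Hoeffding's inequality, its increment between $w$ and $w'$ is sub-Gaussian with parameter $O(\bar e\,\|w-w'\|)$, where

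$$\bar e^2=\sum_{i\notin H}e_i^2\le4\kappa^2/k .$$

Dudley's inequality [30, Section 8.1] bounds the expected supremum of such a process on the unit ball of $\mathbb R^3$ by $O(\bar e)$. ∎

**Theorem 6.5.** *Assume (A1)–(A5), and suppose that each factor has at most $s$ values. For the Wasserstein set above, a decision within $\epsilon\Gamma$ of optimal can be found in time $C(s,\kappa,\epsilon)\,L^{O(\kappa^2/\epsilon^2)}$, where $C(s,\kappa,\epsilon)$ depends only on its arguments.*

*Proof.* Put $J=6/\epsilon$ and $\mathcal G=\{0,1/J,\dots,1\}$. Choose $k=O(\kappa^2/\epsilon^2)$ with $k\ge4\kappa$ and $C_0\kappa/\sqrt k\le\epsilon/4$.

Enumerate all $H$ with $|H|\le k$, all $\lambda$ with $\lambda\Delta\in\mathcal G$, and all $f:\Omega_H\to\mathcal G$. There are at most $(m+1)^k(J+1)^{1+s^k}$ triples. For each triple, seek $x\in\mathcal X_H$ with

$$
\max_{q:\ \lambda t(q)\le y}\big[\bar N(x,h,q)-(f(h)+y)\,\bar D(x,h,q)\big]\le0,\qquad h\in\Omega_H,\ \ y\in\mathcal G. \tag{6.5}
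$$

Dualizing the inner linear programs turns this into a linear feasibility problem. Return the point $\hat x$ found for the feasible triple with the smallest $V_{H,\lambda}(f)$.

If $g_x\le f$, then (6.5) holds. Conversely, (6.5) implies $g_x\le f+1/J$. To see this, round $\lambda t(q)$ up to $\mathcal G$, noting that kernels with $\lambda t(q)>1$ have negative value. By Proposition 6.4, the selected triple satisfies

$$W(\hat x)\le V_{H,\lambda}(f)+1/J+\epsilon/4 .$$

Now let $x^*$ be optimal. Choose $H$ with $x^*\in\mathcal X_H$. Round $\lambda\Delta$ up to $\mathcal G$ for an optimal multiplier $\lambda$ of $x^*$, and then round $g_{x^*}$ up to $\mathcal G$. This gives a feasible triple of value at most $\vartheta^*+2/J+\epsilon/4$. Hence $W(\hat x)\le\vartheta^*+\epsilon$. ∎

## 7. Concluding Remarks

For independent factors of bounded rank, the exponent needed to approximate a stochastic linear fractional program does not depend on the number of scenarios. It has order $\kappa/\epsilon$, and under Gap-ETH this order is optimal. The same time bound suffices to prepare additive approximations for all divergence ambiguity sets at once.

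These are complexity results. The enumerations are large, and we have not tested them numerically. We leave open whether the robust guarantees can be made relative, and whether the Wasserstein exponent can be lowered to $O(\kappa/\epsilon)$. Moment-based ambiguity sets are not treated.

## Appendix A. Proof of Proposition 6.2

The construction adapts the sparsified dynamic programs of [13, 16]. Put

$$
U=\sum_i\max|S_i(x)|,\qquad V_i(y)=\mathbb E\Big(y+\sum_{l>i}S_l(x)\Big)_+ .
$$

We must approximate $V_0(0)$. By clearing denominators, we find a rational $v_0>0$ of polynomial encoding length such that $V_0(0)$ is either zero or at least $v_0$. Put $\delta'=\delta/(4m)$ and $v_1=\delta'v_0$. The *levels* are the numbers $v_1(1+\delta')^j\le U$ with $j\ge0$. There are polynomially many of them.

An event $A$ determined by $S_{i+1},\dots,S_m$ defines the line

$$
\ell_A(y)=\mathbb E\Big[\mathbf 1_A\Big(y+\sum_{l>i}S_l(x)\Big)\Big].
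$$

This line is nondecreasing and lies below $V_i$. We construct small families $\mathcal A_i$ of such events and write $\hat V_i=\max_{A\in\mathcal A_i}\ell_A$. The family $\mathcal A_m$ consists of the empty event and the sure event, so $\hat V_m=V_m$.

Given $\mathcal A_i$, put $\tilde V(y)=\mathbb E\,\hat V_i(y+S_i(x))$. This function is convex, nondecreasing and piecewise linear, and $0\le\tilde V\le V_{i-1}$. In particular, it vanishes for sufficiently negative $y$. Its polynomially many pieces are found by merging breakpoints. Each piece is the line of an event that selects one member of $\mathcal A_i$ for each value of $S_i$.

Let $\mathcal A_{i-1}$ contain the empty event. For each level attained by $\tilde V$, add one event whose piece is active at the point where that level is attained.

Suppose that $v_1\le\tilde V(y)\le U$. The largest level not exceeding $\tilde V(y)$ is attained at or to the left of $y$, and the line kept there is nondecreasing. Hence $\hat V_{i-1}(y)\ge\tilde V(y)/(1+\delta')$. Together with the empty event, this gives

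$$
\hat V_{i-1}(y)\ge\frac{\tilde V(y)}{1+\delta'}-v_1\qquad\text{whenever }\tilde V(y)\le U .
$$

The condition $\tilde V(y)\le U$ holds at every possible value $y$ of $S_1(x)+\dots+S_{i-1}(x)$. Backward induction over these values yields

$$
\hat V_0(0)\ge(1+\delta')^{-m}V_0(0)-mv_1 .
$$

If $V_0(0)\ge v_0$, the right side is at least $(1-\delta/2)V_0(0)\ge V_0(0)/(1+\delta)$. If $V_0(0)=0$, the empty event suffices.

The events themselves need not be stored. For $A\in\mathcal A_i$, we store $\mathbb P(A)$ and the affine function $\mathbb E[\mathbf 1_A\sum_{l>i}S_l]$. These have polynomial encoding length and are updated exactly by conditioning on $S_i$. We return the stored function of an event in $\mathcal A_0$ that attains $\hat V_0(0)$. ∎
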